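\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}

\begin{document}

\title[Undecidability of freeness on free chaos spaces]{A symmetry dichotomy and the undecidability of freeness for free multiple integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two multiple Wigner integrals with fully symmetric kernels are free exactly when the first contraction of their kernels vanishes. We determine how much symmetry such a criterion needs. For real kernels invariant under two prescribed permutation groups containing the mirror reflection, the criterion holds if both groups are transitive. In every other case freeness is undecidable, already for kernels built from finitely many rational polytopes. In particular, no algorithm decides whether a self-adjoint triple Wigner integral with such a kernel is free from the free Brownian motion at time one. Freeness is also undecidable for free Poisson integrals with mirror-symmetric polyhedral kernels when one order is at least five. For nonnegative kernels with open positivity sets, we characterize freeness of Wigner integrals of all orders, and we decide it by Stallings foldings when these kernels are polyhedral.
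\end{abstract}

\maketitle

\section{Introduction}

The independence of two random variables amounts to infinitely many equations. For multiple integrals with respect to a Brownian motion $W$, all of them follow from a single one, which can be read directly on the kernels.

\begin{theorem}[\"Ust\"unel and Zakai \cite{UZ}, 1989]\label{thm:UZ}
Let $f\in L^2(\R_+^n)$ and $g\in L^2(\R_+^m)$ be symmetric. The multiple Wiener--It\^o integrals $I_n^W(f)$ and $I_m^W(g)$ are independent if and only if the first contraction
\[
(f\cont{1}g)(\mathbf x,\mathbf y)=\int_0^\infty f(\mathbf x,s)\,g(s,\mathbf y)\,ds
\]
vanishes almost everywhere.
\end{theorem}

The same phenomenon occurs in free probability, both for the Wigner integrals $I_n^S$ with respect to a free Brownian motion $S$ and for the integrals $I_n^{\hat N}$ with respect to a compensated free Poisson process $\hat N$.

\begin{theorem}[Bourguin and Nourdin \cite{BN}, 2017]\label{thm:BN}
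Let $f$ and $g$ be real and fully symmetric. Then $I_n^S(f)$ and $I_m^S(g)$ are free if and only if $f\cont1g=0$. The integrals $I_n^{\hat N}(f)$ and $I_m^{\hat N}(g)$ are free if and only if $f(\mathbf x,s)g(s,\mathbf y)=0$ almost everywhere.
\end{theorem}

The two statements differ in scope. Every Wiener--It\^o integral has a symmetric kernel. A free integral determines its kernel, and it is self-adjoint as soon as this kernel is \emph{mirror-symmetric}, that is, $f(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$. From order three on, Theorem \ref{thm:BN} therefore covers only a small part of each chaos. The gap between full symmetry and mirror symmetry runs through the literature.

In \cite{KNPS} and \cite{NPS}, convergence to a semicircular variable or family is characterized by moments of order at most four, for all mirror-symmetric kernels. One might therefore expect finitely many conditions to characterize freeness as well.

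In \cite{BC}, a quantitative fourth moment theorem is proved for fully symmetric kernels, and its key estimate is shown to fail under mirror symmetry. In the recent work on sums of two integrals, full symmetry is assumed in \cite{KM}, and cyclic symmetry appears as an intermediate hypothesis in \cite{CL}.

In \cite{BN}, two mirror-symmetric kernels of order three are exhibited whose first contraction vanishes and whose integrals are not free. The authors conclude that contractions cannot characterize freeness in this generality. Their example excludes one particular criterion, however, and leaves room for others. They also prove that freeness holds if every variable of $f$ contracts to zero with every variable of $g$. This condition is not necessary: by \cite{NS}, $sas$ is free from $a$ whenever $s$ is a centered semicircular variable free from $a$.

The goal of this paper is to determine when an effective criterion for freeness exists. Call \emph{symmetry type of order $n$} a subgroup $\Gamma$ of $\mathfrak S_n$ containing the reflection $i\mapsto n+1-i$. A kernel is \emph{$\Gamma$-symmetric} if it is real and invariant under the permutations of its variables by $\Gamma$. It is \emph{polyhedral} if it is a finite rational linear combination of indicator functions of bounded convex polytopes with rational vertices. All moments and all contraction norms of polyhedral kernels can be computed exactly. Our main result is the following dichotomy.

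\begin{theorem}\label{thm:main}
Let $\Gamma$ and $\Gamma'$ be symmetry types of orders $n,m\ge1$.
\begin{enumerate}[(i)]
\item Assume that $\Gamma$ and $\Gamma'$ are both transitive. Let $f\in L^2(\R_+^n)$ be $\Gamma$-symmetric and let $g\in L^2(\R_+^m)$ be $\Gamma'$-symmetric. Then $I_n^S(f)$ and $I_m^S(g)$ are free if and only if $f\cont1g=0$.
\item Assume that $\Gamma$ is not transitive, and fix the fully symmetric kernel $g=\one_{[0,1]^m}$. No algorithm decides, given a $\Gamma$-symmetric polyhedral kernel $f$, whether $I_n^S(f)$ and $I_m^S(g)$ are free. More precisely, this problem is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

Part (i) is a short complement to \cite{BN}, and the substance lies in part (ii). The reflection alone acts transitively exactly when $n\le2$. Thus freeness of a self-adjoint triple integral from the single semicircular variable $S_1$ is already undecidable. The free instances are not even recursively enumerable, so no effective list of finitely checkable sufficient conditions covers them all. The obstruction is also present on the free Poisson space.

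\begin{theorem}\label{thm:poisson}
Let $n\ge5$, $m\ge1$ and $g=\one_{[0,1]^m}$. The problem of deciding, given a real mirror-symmetric polyhedral kernel $f$ of order $n$, whether $I_n^{\hat N}(f)$ and $I_m^{\hat N}(g)$ are free is $\Pi^0_1$-complete.
\end{theorem}

Both proofs rest on a characterization of freeness for Wigner integrals of arbitrary orders, which requires only mirror symmetry and a positivity assumption (Theorem \ref{thm:positive}). The support of a kernel generates a subgroup of a free product, and this subgroup tells which variables of the kernel can interact with another integral. For nonnegative polyhedral kernels, a version of the foldings of Stallings \cite{St} turns the characterization into an algorithm (Theorem \ref{thm:fold}). Changes of sign are therefore essential in Theorem \ref{thm:main}(ii). A polyhedral kernel that changes sign can still have nonnegative coefficients in a Fourier basis, and we make its frequencies run through the configurations of a counter machine.

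Storing counters in the prime factorization of one integer is an idea of Minsky \cite{Mi} and Conway \cite{Co}. The fact that a deterministic machine may be run in both directions without harm goes back to Post \cite{Po}. In general group von Neumann algebras, freeness inherits undecidability from group theory; see for instance \cite{YZ} on free generation by integral matrices. We know of no earlier result of this kind on a free chaos.

Two questions are left open. Theorem \ref{thm:poisson} does not cover the orders three and four. Moreover, our undecidable kernels have infinite rank, and we do not know whether freeness is decidable for polynomials in finitely many increments of $S$. For these we prove that no fixed finite family of contraction integrals characterizes freeness when $\Gamma$ is not transitive (Theorem \ref{thm:finite}).

Section 2 recalls the tools we need. Section 3 contains the characterizations of freeness. Section 4 proves the impossibility results on the Wigner chaos, and Section 5 transfers undecidability to the free Poisson chaos. Three auxiliary lemmas are gathered in Section 6.

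\section{Preliminaries}

\subsection{Free multiple integrals and diagrams}

We work in a tracial $W^*$-probability space $(\mathscr A,\varphi)$ and write $\Cov(F,G)=\varphi(FG)-\varphi(F)\varphi(G)$. Self-adjoint elements $F_1,\dots,F_d$ are \emph{free} if $\varphi(P_1(F_{i_1})\cdots P_r(F_{i_r}))=0$ whenever consecutive indices differ and the $P_j$ are polynomials with $\varphi(P_j(F_{i_j}))=0$.

We refer to \cite{BS} and \cite{BP} for the construction of $I_n^S$ and $I_n^{\hat N}$. The letter $\mathfrak M$ denotes either $S$ or $\hat N$. Kernels of free Poisson integrals will always be bounded, with bounded support. Integrals over disjoint sets of times are free. Integrals of different orders are orthogonal, and each $I_n^{\mathfrak M}$ is an isometry. In the Wigner case,
\[
I_n^S(f)I_m^S(g)=\sum_{p=0}^{n\wedge m}I^S_{n+m-2p}(f\cont pg),
\]
where $f\cont pg$ is obtained by integrating the last $p$ variables of $f$ against the first $p$ variables of $g$, taken in reverse order. If $F=I_n^S(f)$ and $G=I_m^S(g)$ are self-adjoint, then $\varphi(F^2G^2)=\varphi\big(FG(FG)^*\big)$. Hence
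\begin{equation}\label{eq:squares}
\Cov(F^2,G^2)=\sum_{p=1}^{n\wedge m}\|f\cont pg\|^2 .
\end{equation}

Write the variables of a tensor product $f_1\otimes\cdots\otimes f_r$ in a row and call them \emph{legs}. A \emph{diagram} is a non-crossing partition $\pi$ of the legs, without singletons, in which no block contains two legs of the same factor. It is a \emph{pair diagram} if all its blocks have two elements. The number $\int_\pi f_1\otimes\cdots\otimes f_r$ is obtained by identifying the variables within each block and integrating. Iterating the product formulas gives the following result; see \cite{KNPS} for the Wigner case and \cite{BP,Bo} for the free Poisson case.

\begin{proposition}\label{prop:diagram}
For kernels $f_1,\dots,f_r$ of orders $n_1,\dots,n_r$,
\[
\varphi\big(I^{\mathfrak M}_{n_1}(f_1)\cdots I^{\mathfrak M}_{n_r}(f_r)\big)=\sum_\pi\int_\pi f_1\otimes\cdots\otimes f_r .
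\]
The sum runs over pair diagrams if $\mathfrak M=S$, and over all diagrams if $\mathfrak M=\hat N$. For a pair diagram, the integral is bounded in modulus by $\|f_1\|\cdots\|f_r\|$.
\end{proposition}

Suppose that each factor is a copy of one member of a given list of kernels. A block is \emph{mixed} if it meets copies of two different members of the list. For $F=I_n^{\mathfrak M}(f)$ and $G=I_m^{\mathfrak M}(g)$, the diagrams on $f^{\otimes k}\otimes g^{\otimes l}$ without mixed blocks contribute $\varphi(F^k)\varphi(G^l)$. Therefore
\begin{equation}\label{eq:cov}
\Cov(F^k,G^l)=\sum_{\pi\text{ with a mixed block}}\ \int_\pi f^{\otimes k}\otimes g^{\otimes l}.
\end{equation}

\subsection{Counter machines}

A \emph{two-counter machine} has two counters with values in $\{0,1,2,\dots\}$ and finitely many states, including two distinct states $q_{\rm start}$ and $q_{\rm halt}$. Each state $q\ne q_{\rm halt}$ carries exactly one instruction, of one of the following forms:
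\begin{itemize}
\item add one to a specified counter and go to the state $q'$;
\item if a specified counter is positive, subtract one from it and go to $q'$, and otherwise go to $q''$.
\end{itemize}
The machine \emph{halts} if it reaches $q_{\rm halt}$ when started from $q_{\rm start}$ with both counters equal to zero.

\begin{theorem}[Minsky {\cite[Chapter 14]{Mi}}]\label{thm:minsky}
From any Turing machine one can compute a two-counter machine that halts if and only if the Turing machine halts on the empty input.
\end{theorem}

A decision problem is \emph{$\Pi^0_1$-complete} if its negative instances are recursively enumerable and some computable map sends the non-halting Turing machines to positive instances and the halting ones to negative instances. Such a problem is undecidable.

The first requirement is automatic in Theorems \ref{thm:main}(ii) and \ref{thm:poisson}. Indeed, by Proposition \ref{prop:diagram}, a mixed moment of integrals with polyhedral kernels is a rational combination of volumes of rational polytopes. It is thus a computable rational number. If freeness fails, a search through the alternating products of centered powers will detect it. It remains, in both theorems, to compute from a two-counter machine a kernel $f$ for which freeness holds exactly when the machine does not halt.

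\section{Characterizations of freeness}

\subsection{Characterization in terms of contractions}

We begin with the transitive case.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If the integrals are free, then $f\cont1g=0$ by \eqref{eq:squares}.

Conversely, let $\mathfrak H_f\subset L^2(\R_+;\R)$ be the closed span of the functions $s\mapsto\int f(\mathbf x,s)\xi(\mathbf x)\,d\mathbf x$, with $\xi$ real and square integrable. By transitivity, we obtain the same space if $s$ is placed in any other position. Hence $f\in\mathfrak H_f^{\otimes n}$, and likewise $g\in\mathfrak H_g^{\otimes m}$. Testing the identity $f\cont1g=0$ against functions $\xi\otimes\eta$ gives $\mathfrak H_f\perp\mathfrak H_g$. Expanding $f$ and $g$ in orthonormal bases of these spaces, we see that every pair diagram with a mixed block has integral zero. Lemma \ref{lem:unmixed} yields freeness.
\end{proof}

\subsection{Characterization in terms of exposed letters}

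An \emph{alphabet} is a set $\Sigma$ with an involution $x\mapsto\bar x$, possibly with fixed points. The adjoint of a word is $(x_1\cdots x_n)^*=\bar x_n\cdots\bar x_1$. Let $\G$ be the group generated by $\Sigma$ subject to the relations $x\bar x=1$. It is a free product of copies of $\Z$ and $\Z/2\Z$. We use the same notation for a word and for its image in $\G$, where $u^*=u^{-1}$.

\begin{definition}\label{def:positive}
Mirror-symmetric kernels $f_i\in L^2(\R_+^{n_i})$, $1\le i\le d$, form a \emph{positive family} in each of the following two situations.
\begin{enumerate}
\item[(C)] The alphabet is $\Sigma=\R_+$, with $\bar t=t$. Each $f_i$ is positive almost everywhere on an open set $\mathcal W_i=\mathcal W_i^*\subset\Sigma^{n_i}$ and vanishes almost everywhere outside it.
\item[(D)] The alphabet $\Sigma$ is an orthonormal family of $L^2(\R_+)$ that is stable under complex conjugation, which serves as the involution. Each $f_i$ is an $L^2$-convergent sum of tensors $x_1\otimes\cdots\otimes x_{n_i}$ of letters, with nonnegative coefficients. Here $\mathcal W_i=\mathcal W_i^*$ is the set of words with a positive coefficient.
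\end{enumerate}
Let $H_i$ be the subgroup of $\G$ generated by $\mathcal W_i$. A letter $x$ is \emph{exposed by $f_i$} if $\mathcal W_i$ contains a word $\alpha x\beta$ whose prefix $\alpha$, possibly empty, belongs to $H_i$. We write $X(f_i)$ for the set of exposed letters.
\end{definition}

\begin{theorem}\label{thm:positive}
Let $f_1,\dots,f_d$ be a positive family and set $F_i=I^S_{n_i}(f_i)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $F_1,\dots,F_d$ are free.
\item $\Cov(F_i^k,F_j^l)=0$ for all $i\ne j$ and all $k,l\ge1$.
\item The sets $X(f_1),\dots,X(f_d)$ are pairwise disjoint.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a pair diagram on copies of $f_1,\dots,f_d$. A \emph{labeling} assigns a letter to each leg, so that every copy of $f_i$ reads a word of $\mathcal W_i$ and the two legs of every block carry conjugate letters. We claim that the integral of the diagram is nonnegative, and that it is positive if and only if a labeling exists.

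In case (D), this follows by expanding the kernels, because $\int xy$ equals $1$ if $y=\bar x$ and $0$ otherwise. The expansion is justified by the bound in Proposition \ref{prop:diagram}. In case (C), the labelings form an open subset of the domain of integration. The legs of one factor lie in distinct blocks, so null sets for a factor pull back to null sets. The integrand is therefore positive almost everywhere on this open set and zero almost everywhere outside it. This proves the claim.

The implication (i)$\Rightarrow$(ii) is immediate.

To prove (ii)$\Rightarrow$(iii), suppose that $x\in X(f_i)\cap X(f_j)$ with $i\ne j$. Lemma \ref{lem:exposed} provides a labeled partial pair diagram on $k$ copies of $f_i$, for some $k$, with exactly two unpaired legs. These read $x\bar x$ and no block encloses them. It also provides one on $l$ copies of $f_j$. Place the two side by side and join the four unpaired legs by two nested blocks. We obtain a pair diagram with a mixed block and a labeling. By \eqref{eq:cov} and the claim, $\Cov(F_i^k,F_j^l)>0$.

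Finally, assume (iii). By Lemma \ref{lem:unmixed}, it suffices to show that a labeled pair diagram has no mixed block. If it has one, choose a mixed block $\{p<q\}$ with $q-p$ minimal. The leg $p$ carries the letter $\bar x$ in a word $\alpha\bar x\beta\in\mathcal W_i$, and the leg $q$ carries the letter $x$ in a word $\gamma x\delta\in\mathcal W_j$, where $i\ne j$.

The legs strictly between $p$ and $q$ are paired among themselves, and by minimality none of their blocks is mixed. Those belonging to copies of $f_i$ read a word $\beta u_1\cdots u_r$ with $u_1,\dots,u_r\in\mathcal W_i$. They are matched in conjugate pairs without crossings, so this word is trivial in $\G$. Thus $\beta^*\in H_i$. Since $\beta^*x\alpha^*\in\mathcal W_i$, we get $x\in X(f_i)$. In the same way, the legs between $p$ and $q$ that belong to copies of $f_j$ show that $\gamma\in H_j$. Hence $x\in X(f_j)$, which contradicts (iii).
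\end{proof}

\begin{remark}
In a positive family, pairwise freeness thus implies freeness. Note also that the implication (iii)$\Rightarrow$(i) uses only the supports $\mathcal W_i$. It remains valid for mirror-symmetric kernels of arbitrary sign with these supports.
\end{remark}

\subsection{Characterization in terms of foldings}

Let $f$ be a nonnegative mirror-symmetric polyhedral kernel of order $n$. Cutting along the hyperplanes that define it, we can compute a finite family $\mathcal P$ of open convex rational polytopes, stable under the reflection, such that (C) holds with $\mathcal W=\bigcup_{P\in\mathcal P}P$.

We build a finite undirected graph with a base vertex $o$. For each $P\in\mathcal P$, attach a closed path with vertices $(P,0)=o,(P,1),\dots,(P,n)=o$. Label its $i$-th edge with the open interval obtained by projecting $P$ on the $i$-th axis. Then \emph{fold} the graph. Whenever an edge joins $p$ to $q$, an edge joins $p$ to $q'\ne q$, and their labels intersect, identify $q$ with $q'$. Loops are allowed in this rule. Each step removes a vertex, so the procedure stops.

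\begin{theorem}\label{thm:fold}
The set $X(f)$ is the union of the labels of the edges incident to $o$ in the folded graph. Consequently, freeness of Wigner integrals with nonnegative mirror-symmetric polyhedral kernels is decidable, in all orders.
\end{theorem}

\begin{proof}
Let $H$ be the subgroup generated by $\mathcal W$. For $(t_1,\dots,t_n)\in P$ we have $t_1\cdots t_n\in H$, and hence
\[
Ht_1\cdots t_i=Ht_n\cdots t_{i+1}.
\]
The left side depends only on the first $i$ coordinates, and the right side only on the others. This coset is therefore constant on every box contained in $P$. Since $P$ is open and connected, it is constant on $P$. We denote it by $c(P,i)$.

If an edge joins $p$ to $q$ and its label contains $t$, then $c(q)=c(p)t$. It follows that folding only identifies vertices with the same coset. Suppose that the $i$-th edge of $P$ is incident to $o$ after folding. Then, for every point of $P$, one of $t_1\cdots t_{i-1}$ and $t_n\cdots t_{i+1}$ lies in $H$. In both cases $t_i$ is exposed.

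Conversely, each $t\in\R_+$ defines an involution of the vertices of the folded graph. It exchanges the two ends of every edge whose label contains $t$, and it fixes the remaining vertices. This is well defined because no further fold is possible. We obtain a right action of $\G$ such that $o\cdot t_1\cdots t_i=(P,i)$ for every point of $P$. In particular, $H$ fixes $o$. If $t_1\cdots t_{i-1}\in H$, then $(P,i-1)$ has been identified with $o$, so $t_i$ lies in the label of an edge at $o$.

Thus $X(f)$ is a computable finite union of intervals with rational endpoints, and condition (iii) of Theorem \ref{thm:positive} can be tested.
\end{proof}

\begin{example}
Let $f=\one_P$ with $P=(1,2)\times(0,1)\times(1,2)$. The first and third edges are folded together and the procedure stops. Hence $X(f)=(1,2)$, and $I_3^S(f)$ is free from $S_1$.

Now take $P=(1,2)\times(0,2)\times(1,2)$. The middle label meets the outer one, the graph collapses to a single vertex, and $X(f)=(0,2)$. The same happens for $(0,1)\times(0,2)\times(0,1)$. These last two kernels form the non-free pair found in \cite{BN}.
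\end{example}

\section{Undecidability of freeness}

Throughout this section, $\Gamma$ is an intransitive symmetry type of order $n$, so that $n\ge3$. From now on we set
\[
h=\one_{[0,1]},\qquad w=\one_{[1,2]},\qquad g=h^{\otimes m}.
\]

\subsection{Freeness in terms of connectivity}

We first attach a $\Gamma$-symmetric kernel to a graph, in such a way that freeness detects whether two sets of vertices are joined by a path.

\begin{definition}
Let $E\subset\R_+$ be a finite union of unit intervals with integer endpoints. Let $\Lambda\subset L^2(E)$ be an orthonormal family that is stable under conjugation. A \emph{network} is a triple $(A,a,b)$, where $A\in L^2(E^2)$ is real and symmetric, $a,b\in L^2(E)$ are real, and
\[
A=\sum_{x,y\in\Lambda}A_{xy}\,x\otimes\bar y,\qquad a=\sum_{x\in\Lambda}a_x\,x,\qquad b=\sum_{x\in\Lambda}b_x\,x
\]
with nonnegative coefficients. Two letters $x,y$ are \emph{adjacent} if $A_{xy}>0$. A letter $x$ is a \emph{source} if $a_x>0$, and a \emph{sink} if $b_x>0$. The network is \emph{conducting} if some path of adjacent letters joins a source to a sink.
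\end{definition}

The assumptions give $A_{xy}=A_{yx}=A_{\bar x\bar y}$, $a_{\bar x}=a_x$ and $b_{\bar x}=b_x$. Thus adjacency is symmetric, and conjugation preserves adjacency, sources and sinks.

Choose a position $j$ outside the $\Gamma$-orbit of $1$. Since $\Gamma$ contains the reflection, the orbit of $j$ contains $n+1-j$, and it contains neither $1$ nor $n$. If $n$ is even, we may and do choose $j$ odd.

Given a network, take $n-1$ copies $(A_i,a_i,b_i)$ of it, translated by integers to disjoint subsets of $[2,\infty)$. Let $\Lambda_1,\dots,\Lambda_{n-1}$ be their alphabets. Letting permutations act on the variables, we define
\begin{equation}\label{eq:kernel}
\begin{aligned}
f={}&\sum_{\sigma\in\mathfrak S_n}\sigma\Big(w^{\otimes n}+\sum_{i=1}^{n-1}\big(a_i\otimes w^{\otimes(n-1)}+A_i\otimes w^{\otimes(n-2)}\big)\Big)\\
&+\sum_{\sigma\in\Gamma}\sigma\big(b_1\otimes\cdots\otimes b_{j-1}\otimes h\otimes b_j\otimes\cdots\otimes b_{n-1}\big).
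\end{aligned}
\end{equation}
This kernel is $\Gamma$-symmetric. It is polyhedral if $A$, $a$ and $b$ are.

\begin{proposition}\label{prop:network}
The integrals $I_n^S(f)$ and $I_m^S(g)$ are free if and only if the network is not conducting.
\end{proposition}

\begin{proof}
The kernels $f,g$ form a positive family of type (D) over the alphabet $\{h,w\}\cup\Lambda_1\cup\dots\cup\Lambda_{n-1}$, and $X(g)=\{h\}$. By Theorem \ref{thm:positive}, we must show that $h\in X(f)$ if and only if the network is conducting. The support of $f$ consists of the following words:
\begin{enumerate}[(a)]
\item the word $w^n$;
\item all rearrangements of $xw^{n-1}$, where $x$ is a source;
\item all rearrangements of $x\bar yw^{n-2}$, where $x$ and $y$ are adjacent;
\item the rearrangements by $\Gamma$ of $x_1\cdots x_{j-1}hx_j\cdots x_{n-1}$, where $x_i$ is a sink in $\Lambda_i$.
\end{enumerate}
Let $H$ be the subgroup they generate.

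Assume first that the network is not conducting. Let $C_i\subset\Lambda_i$ be the set of letters joined by a path to a sink, including the sinks themselves. It is stable under conjugation and contains no source. Define a homomorphism
\[
\chi\colon\G\to(\Z/2\Z)^{n-1}/\langle(1,\dots,1)\rangle
\]
by sending the letters of $C_i$ to the $i$-th basis vector and all other letters to zero. It vanishes on the words (a) and (b). It vanishes on the words (c), since $x$ and $\bar y$ lie both inside or both outside $C_i$. It vanishes on the words (d), whose image is $(1,\dots,1)$. Hence $H\subset\ker\chi$.

The letter $h$ occurs only in the words (d), and never in the first or last position. The prefix preceding it consists of between $1$ and $n-2$ sinks taken from distinct copies. This prefix has a nonzero image under $\chi$, so $h$ is not exposed.

Assume now that the network is conducting. In $\G$ we have $w^2=1$, so $w^{n-2}\in H$ by (a). By (b), every source $x$ satisfies
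\begin{equation}\label{eq:xw}
xw\in H\quad\text{and}\quad wx\in H .
\end{equation}
If $x$ and $y$ are adjacent, then $y\bar x$ and $\bar xy$ belong to $H$ by (c). Since $yw=(y\bar x)(xw)$ and $wy=(wx)(\bar xy)$, property \eqref{eq:xw} passes from $x$ to $y$. Each $\Lambda_i$ therefore contains a sink $x_i$ satisfying \eqref{eq:xw}.

If $n$ is odd, then $w=w^n\in H$, so every $x_i$ lies in $H$. If $n$ is even, then $j-1$ is even, and $x_ix_{i+1}=(x_iw)(wx_{i+1})\in H$. In both cases $x_1\cdots x_{j-1}\in H$, and $h$ is exposed.
\end{proof}

\subsection{Counter machines as polyhedral networks}

The graph of a polyhedral network may be infinite. The next result shows that it can describe an arbitrary computation.

\begin{proposition}\label{prop:machine}
From a two-counter machine one can compute a network $(A,a,b)$, with $A$, $a$ and $b$ polyhedral, that is conducting if and only if the machine halts.
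\end{proposition}

\begin{proof}
Define $1$-periodic step functions by their values on $[0,1)$:
\[
\psi_\ell=\one_{[0,1/\ell)}-\one_{[1/\ell,2/\ell)}\quad(\ell=2,3,5),\qquad\psi_6=\one_{[0,1/3)}-\one_{[1/2,5/6)}.
\]
They have mean zero. For $k\ne0$, their Fourier coefficients are
\[
\hat\psi_\ell(k)=\frac{(1-e^{-2\pi ik/\ell})^2}{2\pi ik}\quad(\ell=2,3,5),\qquad
\hat\psi_6(k)=\frac{(1-e^{-2\pi ik/3})(1-(-1)^k)}{2\pi ik}.
\]
In all four cases, $\hat\psi_\ell(k)\ne0$ if and only if $\gcd(k,\ell)=1$.

We name the two counters $2$ and $3$. A nonzero integer $k$ represents the counter values given by the exponents of $2$ and $3$ in $k$. A \emph{rule} is a tuple $r=(q,\lambda;q',\mu;\ell)$. It stands for the moves from $(q,\lambda k)$ to $(q',\mu k)$, for all $k$ with $\gcd(k,\ell)=1$. The instruction of a state $q$ acting on the counter $p\in\{2,3\}$ is translated as follows:
\begin{itemize}
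\item an addition gives the rule $(q,1;q',p;5)$;
\item a conditional subtraction gives the rules $(q,p;q',1;5)$ and $(q,1;q'',1;p)$.
\end{itemize}
Every move represents one step of the machine. Conversely, every step is represented by a move between integers of the form $2^i3^{i'}$, since these are prime to $5$.

Take disjoint unit intervals with integer endpoints in $[2,\infty)$: one interval $J_q$ for each state, one interval $J_r$ for each rule, and two more intervals $J_{\rm in}$ and $J_{\rm out}$. Let $E$ be their union. Write $\ell(r)$ for the last entry of a rule $r$, and set $\ell({\rm in})=6$ and $\ell({\rm out})=5$. The alphabet $\Lambda$ consists of the functions
\[
[q,k](t)=e^{2\pi ikt}\one_{J_q}(t),\qquad
[r,k](t)=\frac{\hat\psi_{\ell(r)}(k)}{|\hat\psi_{\ell(r)}(k)|}\,e^{2\pi ikt}\one_{J_r}(t).
\]
In the first family, $q$ is a state and $k\ne0$. In the second, $r$ is a rule or one of the symbols in and out, and $\gcd(k,\ell(r))=1$. These functions are orthonormal, and conjugation replaces $k$ by $-k$.

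For a positive integer $\lambda$, consider the real polyhedral kernel
\[
B_{r,q,\lambda}(s,t)=\psi_{\ell(r)}(s-\lambda t)\,\one_{J_r}(s)\one_{J_q}(t).
\]
Its expansion is
\[
B_{r,q,\lambda}=\sum_{\gcd(k,\ell(r))=1}|\hat\psi_{\ell(r)}(k)|\;[r,k]\otimes\overline{[q,\lambda k]}.
\]
Set
\[
B=B_{{\rm in},q_{\rm start},1}+B_{{\rm out},q_{\rm halt},1}+\sum_{r=(q,\lambda;q',\mu;\ell)}\big(B_{r,q,\lambda}+B_{r,q',\mu}\big),
\]
and define
\[
A(s,t)=B(s,t)+B(t,s),\qquad a=\psi_6\one_{J_{\rm in}},\qquad b=\psi_5\one_{J_{\rm out}}.
\]
All coefficients in $\Lambda$ are nonnegative, so this is a network. Its graph is as follows.
\begin{itemize}
\item The sources are the letters $[{\rm in},k]$ with $\gcd(k,6)=1$. The only neighbor of $[{\rm in},k]$ is $[q_{\rm start},k]$.
\item The sinks are the letters $[{\rm out},k]$ with $\gcd(k,5)=1$. The only neighbor of $[{\rm out},k]$ is $[q_{\rm halt},k]$.
\item For a rule $r=(q,\lambda;q',\mu;\ell)$, the neighbors of $[r,k]$ are $[q,\lambda k]$ and $[q',\mu k]$.
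\end{itemize}
There are no other edges.

If the machine halts, its run gives a path from $[{\rm in},1]$ to a sink.

For the converse, call $[q,k]$ \emph{terminating} if the machine reaches $q_{\rm halt}$ from the state $q$ with the counter values represented by $k$. The machine is deterministic, so the two ends of a move are either both terminating or both not. This property is therefore preserved along any path, whatever the direction in which the moves are traversed. Every $[q_{\rm halt},k]$ is terminating. If the network is conducting, then some $[q_{\rm start},k]$ with $\gcd(k,6)=1$ is terminating. Such a $k$ represents two zero counters, so the machine halts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Given a two-counter machine, insert the network of Proposition \ref{prop:machine} into \eqref{eq:kernel}. This computes a $\Gamma$-symmetric polyhedral kernel $f$. By Proposition \ref{prop:network}, $I_n^S(f)$ and $I_m^S(g)$ are free if and only if the machine does not halt. Theorem \ref{thm:minsky} and the discussion following it complete the proof.
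\end{proof}

\begin{remark}
It follows that no computable function of the polyhedral kernel $f$ bounds the degree of the first mixed moment that violates freeness. One may also apply the construction to a machine that searches for a contradiction in ZFC. If ZFC is consistent, G\"odel's second incompleteness theorem then gives an explicit triple Wigner integral that is free from $S_1$, although ZFC does not prove it.
\end{remark}

\subsection{Polynomials in finitely many increments}

Call \emph{contraction integral} any number $\int_\pi f_1\otimes\cdots\otimes f_r$, where $\pi$ is a pairing of the legs, possibly with crossings, with no pair inside one factor. Squared norms and inner products of iterated contractions are of this form, even if variables are permuted along the way. Mixed moments of Wigner integrals are sums of such numbers.

\begin{theorem}\label{thm:finite}
Let $\Gamma$ be an intransitive symmetry type of order $n$, let $g=\one_{[0,1]^m}$ and let $K\ge1$. There exist $\Gamma$-symmetric kernels $f$ and $f'$, both finite linear combinations of indicators of unit cubes with integer vertices, such that:
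\begin{enumerate}[(i)]
\item every contraction integral of at most $K$ copies of $f$ and any number of copies of $g$ is unchanged when $f$ is replaced by $f'$;
\item $I_n^S(f)$ is free from $I_m^S(g)$, whereas $I_n^S(f')$ is not.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $M>K+1$, and let $\Lambda$ consist of the indicators of $2M$ disjoint unit intervals. For $f$, let $(A_{xy})$ be the adjacency matrix of two disjoint cycles of length $M$, and let $a$ and $b$ be letters on different cycles. For $f'$, use a single cycle of length $2M$, with $a$ and $b$ antipodal. Define both kernels by \eqref{eq:kernel}. Proposition \ref{prop:network} gives (ii).

To prove (i), expand a contraction integral according to \eqref{eq:kernel}. In each term, following the pairs through the factors $A_i$ splits the integral into chains and cycles. The term is then a product of constants $0$ or $1$ that do not depend on the network, and of numbers
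\[
\langle A^ka,a\rangle,\qquad\langle A^kb,b\rangle,\qquad\langle A^ka,b\rangle,\qquad\operatorname{Tr}A^k,
\]
with $k\le K$. Let $N_k$ be the number of nearest-neighbor walks of length $k$ from $0$ to $0$ in $\Z$. Since $k<M$, these four numbers equal $N_k$, $N_k$, $0$ and $2MN_k$ for both networks.
\end{proof}

\section{Transfer to the free Poisson chaos}

Free Poisson diagrams have blocks of more than two legs. In such a block frequencies are added, which would mix unrelated configurations of the machine. We prevent this by spreading each letter over two legs with opposite frequencies. This is the reason for the restriction $n\ge5$.

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Given a two-counter machine, let $(A,a,b)$ be the network constructed in the proof of Proposition \ref{prop:machine}. Choose a positive integer $T$ such that $E+T$ is disjoint from $E$.

Let $J$ be one of the unit intervals of $E$. For $s\in J$ and $t\in J+T$, let $s\ominus t$ be the point of $J$ congruent to $s-t$ modulo $1$. For $\xi\in L^2(E)$, set $\xi^\sharp(s,t)=\xi(s\ominus t)$ on the squares $J\times(J+T)$, and $\xi^\sharp=0$ elsewhere. Every letter has the form $x=\theta_xe^{2\pi ik\,\cdot}\one_J$, with $|\theta_x|=1$ and $k\ne0$, and it is determined by the pair $(J,k)$. For such a letter,
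\[
x^\sharp=x\otimes x',\qquad\text{where }x'=e^{-2\pi ik\,\cdot}\one_{J+T}.
\]
With the notation $\eta^*(s,t)=\overline{\eta(t,s)}$, define
\begin{equation}\label{eq:pkernel}
\begin{aligned}
f={}&w^{\otimes n}+a^\sharp\otimes w^{\otimes(n-2)}+w^{\otimes(n-2)}\otimes(a^\sharp)^*\\
&+\sum_{x,y\in\Lambda}A_{xy}\,x^\sharp\otimes w^{\otimes(n-4)}\otimes(y^\sharp)^*+b^\sharp\otimes h^{\otimes(n-4)}\otimes(b^\sharp)^*.
\end{aligned}
\end{equation}
The sum over $x,y$ equals $A(t_1\ominus t_2,t_n\ominus t_{n-1})\,w(t_3)\cdots w(t_{n-2})$ where this expression is defined, and zero elsewhere. Hence $f$ is real, mirror-symmetric and polyhedral, and it is computable from the machine. We show that $F=I_n^{\hat N}(f)$ and $G=I_m^{\hat N}(g)$ are free if and only if the network is not conducting.

\smallskip
\emph{Step 1: diagram integrals.}
Fix a diagram $\pi$ on copies of $f$ and $g$. Replace each $\psi_\ell$ in the definitions of $A$, $a$ and $b$ by its Fej\'er mean of order $M$. This multiplies each coefficient by a number in $[0,1]$ and leaves finitely many nonzero terms. The resulting kernels are uniformly bounded, have a common bounded support, and converge to $f$ almost everywhere as $M\to\infty$. The legs of one factor lie in distinct blocks, so dominated convergence applies. The integral of $\pi$ is thus a limit of nonnegative combinations of integrals in which each copy of $f$ is replaced by one elementary tensor from the expansion of \eqref{eq:pkernel}.

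Call such a choice of tensors \emph{admissible} if, in every block, all legs live on the same unit interval and their frequencies add up to zero. A choice that is not admissible has integral zero. For an admissible choice, the integral is the product of one phase $\theta_x$ for each occurrence of $x^\sharp$ and one phase $\bar\theta_x$ for each occurrence of $(x^\sharp)^*$.

Consider the free group with one generator $z_J$ for each unit interval $J$ of $E\cup(E+T)$. Assign $z_J^k$ to a leg of frequency $k$ on $J$, and assign $1$ to the legs carrying $w$ or $h$. Then $x^\sharp$ receives the element
\[
c_x=z_J^k\,z_{J+T}^{-k},
\]
and $(x^\sharp)^*$ receives $c_x^{-1}$. By Lemma \ref{lem:basis}, the elements $c_x$, $x\in\Lambda$, freely generate a subgroup $\mathbb F$.

Every non-crossing partition has a block consisting of consecutive elements. Removing such blocks one after the other, we find that for an admissible choice
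\begin{equation}\label{eq:trivial}
\text{the ordered product over any union of blocks equals }1.
\end{equation}
Apply this to the set of all legs. Since the $c_x$ are free generators, $x^\sharp$ and $(x^\sharp)^*$ occur equally often for each $x$, and the phases cancel. We conclude that every diagram integral is nonnegative, and that it vanishes if there is no admissible choice.

\smallskip
\emph{Step 2: the non-conducting case.}
Define a homomorphism $\chi\colon\mathbb F\to\Z$ by $\chi(c_x)=1$ if $x$ is a sink or is joined by a path to a sink, and $\chi(c_x)=0$ otherwise. No source is joined to a sink, so $\chi$ vanishes on the element assigned to each elementary tensor of \eqref{eq:pkernel}.

Suppose that a diagram with a mixed block has an admissible choice. Take legs $p<q$ that are consecutive in a common block, one in a copy of $f$ and the other in a copy of $g$, with $q-p$ minimal. The legs strictly between $p$ and $q$ form a union of blocks, none of which is mixed. Those belonging to copies of $f$ therefore form a union of blocks $U$.

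Both $p$ and $q$ carry $h$. The one belonging to a copy of $f$ lies in a tensor $x^\sharp\otimes h^{\otimes(n-4)}\otimes(y^\sharp)^*$, where $x$ and $y$ are sinks. The set $U$ contains exactly one of the two ends $x^\sharp$ and $(y^\sharp)^*$ of this tensor. Apart from that, it consists of legs carrying $h$ and of complete copies of $f$. The ordered product over $U$ thus lies in $\mathbb F$ and has image $\pm1$ under $\chi$. This contradicts \eqref{eq:trivial}.

All diagrams with a mixed block therefore have integral zero. By Lemma \ref{lem:unmixed}, $F$ and $G$ are free.

\smallskip
\emph{Step 3: the conducting case.}
The kernels $f,g$ form a positive family of type (D) over the alphabet consisting of $h$, $w$ and all the letters $x$ and $x'$. Let $H\subset\G$ be the subgroup generated by the support of $f$. It contains $w^n$, and hence $w^{n-2}$ and $w^{n-4}$. It therefore contains $xx'$ for every source $x$.

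If $x$ and $y$ are adjacent, then $xx'w^{n-4}(yy')^{-1}\in H$. Thus $xx'\in H$ implies $yy'\in H$. Following a path, we find a sink $x$ with $xx'\in H$, so that $h\in X(f)\cap X(g)$.

By Theorem \ref{thm:positive} and \eqref{eq:cov}, some pair diagram with a mixed block on some $f^{\otimes k}\otimes g^{\otimes l}$ has a positive integral. This diagram also occurs in the free Poisson version of \eqref{eq:cov}, where all terms are nonnegative by Step 1. Hence $\Cov(F^k,G^l)>0$, and $F$ and $G$ are not free.

\smallskip
By Proposition \ref{prop:machine}, $F$ and $G$ are free exactly when the machine does not halt. We conclude as for Theorem \ref{thm:main}(ii).
\end{proof}

\section{Auxiliary results}

We finish with the three lemmas used above.

\begin{lemma}\label{lem:unmixed}
Let $f_1,\dots,f_d$ be mirror-symmetric kernels of orders $n_1,\dots,n_d$. Assume that, in Proposition \ref{prop:diagram}, every diagram on copies of these kernels that has a mixed block contributes zero. Then the integrals $I_{n_i}^{\mathfrak M}(f_i)$ are free.
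\end{lemma}

\begin{proof}
Let $\iota_i\colon\R_+\to\R_+$ translate each interval $[k,k+1)$ onto $[dk+i-1,dk+i)$. Let $\tilde f_i$ be the kernel obtained by transporting all variables of $f_i$ by $\iota_i$ and extending by zero. The integrals of $\tilde f_1,\dots,\tilde f_d$ involve disjoint sets of times, so they are free.

A diagram without mixed blocks has the same integral for both families. A diagram with a mixed block contributes zero for both. The two families of integrals therefore have the same mixed moments.
\end{proof}

For the next lemma, let $\mathcal W=\mathcal W^*$ be a nonempty set of words generating a subgroup $H$ of $\G$. A \emph{labeled partial pair diagram} consists of words $u_1,\dots,u_k\in\mathcal W$, $k\ge1$, and a non-crossing pairing of some of the letters of $u_1\cdots u_k$. We require that paired letters be conjugate and lie in different words $u_i$, and that no pair enclose an unpaired letter. Let $D$ be the set of words read by the unpaired letters of such diagrams.

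\begin{lemma}\label{lem:exposed}
If $\alpha x\beta\in\mathcal W$ and $\alpha\in H$, then $x\bar x\in D$.
\end{lemma}

\begin{proof}
The set $D$ contains $\mathcal W$ and is stable under adjoints. Placing two diagrams side by side and adding nested pairs, we obtain the rule
\begin{equation}\label{eq:glue}
uc\in D,\quad c^*v\in D\quad\Longrightarrow\quad uv\in D,
\end{equation}
in which any of the words may be empty. Applying it to a word and its adjoint gives
\begin{equation}\label{eq:prefix}
uc\in D\quad\Longrightarrow\quad uu^*\in D .
\end{equation}
In particular, $D$ contains the empty word and all concatenations of words of $\mathcal W$.

Next, $D$ is stable under deleting two adjacent conjugate letters. Indeed, if $uy\bar yv\in D$, then $uy\bar yu^*\in D$ by \eqref{eq:prefix}. Now apply \eqref{eq:glue} with $c=y\bar yu^*$, for which $c^*=uy\bar y$. This gives $uv\in D$.

Let $\rho$ be the unique reduced word representing $\alpha$ in $\G$. Since $\alpha\in H$, the word $\rho$ is obtained by such deletions from a concatenation of words of $\mathcal W$. Hence $\rho$ and $\rho^*$ belong to $D$. Performing deletions in $\alpha x\beta$ shows that $\rho x\beta\in D$ as well. By \eqref{eq:glue} we get $x\beta\in D$, and \eqref{eq:prefix} gives $x\bar x\in D$.
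\end{proof}

\begin{lemma}\label{lem:basis}
In the free group on generators $z_i,z_i'$, $i\in I$, the elements $c_{i,k}=z_i^k(z_i')^{-k}$, with $i\in I$ and $k\in\Z\setminus\{0\}$, freely generate a subgroup.
\end{lemma}

\begin{proof}
Consider a nonempty reduced word in the symbols $c_{i,k}^{\pm1}$, and write each symbol as a product of two powers. Powers of the same generator meet only in the products
\[
c_{i,k}\,c_{i,l}^{-1}=z_i^k(z_i')^{l-k}z_i^{-l}
\qquad\text{and}\qquad
c_{i,k}^{-1}\,c_{i,l}=(z_i')^kz_i^{l-k}(z_i')^{-l}.
\]
Here $k\ne l$, since the word is reduced, so the merged power is nontrivial. Each power takes part in at most one merger. The result is a nonempty product of nontrivial powers in which consecutive generators differ, and such a product is not the identity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} P. Biane and R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, \emph{Probab. Theory Related Fields} 112 (1998), 373--409.

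\bibitem{Bo} S. Bourguin, Vector-valued semicircular limits on the free Poisson chaos, \emph{Electron. Commun. Probab.} 21 (2016).

\bibitem{BC} S. Bourguin and S. Campese, Free quantitative fourth moment theorems on Wigner space, arXiv:1701.05414.

\bibitem{BN} S. Bourguin and I. Nourdin, Freeness characterizations on free chaos spaces, arXiv:1702.07427.

\bibitem{BP} S. Bourguin and G. Peccati, Semicircular limits on the free Poisson chaos: counterexamples to a transfer principle, \emph{J. Funct. Anal.} 267 (2014), 963--997.

\bibitem{CL} Z. Chen and X.-D. Li, Fourth-moment theorems for sums of multiple Wigner integrals, arXiv:2611.11415.

\bibitem{Co} J. H. Conway, Unpredictable iterations, in \emph{Proceedings of the 1972 Number Theory Conference}, University of Colorado, Boulder, 1972, 49--52.

\bibitem{KM} T. Kemp and A. Miyagawa, Double $q$-Wigner chaos and the fourth moment, arXiv:2511.20875.

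\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati and R. Speicher, Wigner chaos and the fourth moment, \emph{Ann. Probab.} 40 (2012), 1577--1635.

\bibitem{Mi} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{NS} A. Nica and R. Speicher, On the multiplication of free $N$-tuples of noncommutative random variables, \emph{Amer. J. Math.} 118 (1996), 799--837.

\bibitem{NPS} I. Nourdin, G. Peccati and R. Speicher, Multidimensional semicircular limits on the free Wigner chaos, arXiv:1107.5135.

\bibitem{Po} E. L. Post, Recursive unsolvability of a problem of Thue, \emph{J. Symbolic Logic} 12 (1947), 1--11.

\bibitem{St} J. R. Stallings, Topology of finite graphs, \emph{Invent. Math.} 71 (1983), 551--565.

\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai, On independence and conditioning on Wiener space, \emph{Ann. Probab.} 17 (1989), 1441--1453.

\bibitem{YZ} J. Yang and X. Zhang, Undecidability of free generation by two integral matrices, arXiv:2612.10525.

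\end{thebibliography}

\end{document}
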